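# Linearly Constrained Signomial Fractional Problems with Corner Point Optimal Solutions: A Characterization of the Exponents and an Application in Finance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of $(U-V)/W$ over a polytope, where $U$, $V$ and $W$ are positive combinations of products of real powers of positive affine functions. We characterize the exponents for which a corner point is optimal for every choice of the polytope, the affine functions and the positive coefficients. The criterion is explicit, involves at most three terms at a time, and can be checked in polynomial time for rational exponents. When no two terms share a factor, we also find the least $d$ such that some optimal solution always lies on a face of dimension at most $d$. The results bound the number of support points needed in optimization under moment constraints.

**Key words:** linear constraints, signomials, fractional optimization, quasiconcavity, corner point optimal solutions.

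## Introduction

A linear function attains its minimum over a polytope at a corner point. For a nonlinear objective built from powers of affine functions, one would like to read from the exponents whether the same is guaranteed. The paper *A Class of Linearly Constrained Nonlinear Optimization Problems with Corner Point Optimal Solutions and Applications in Finance*, cited below as CP (2012), gives a sufficient condition. Its main theorem concerns

$$\frac{\prod_{j=1}^m g_j^{t_j}-\sum_{i=l+1}^n f_i^{s_i}}{\sum_{i=1}^l f_i^{s_i}},\tag{1}$$

with nonnegative affine $f_i,g_j$, a nonnegative numerator and a positive denominator. It shows that a corner point is optimal if the exponents are positive integers and $\min_i s_i\ge\sum_j t_j$.

We replace this by a necessary and sufficient condition for a much larger class. Each of the three parts of (1) may be any positive combination of products of real powers of positive affine functions. Different terms may share factors, and the numerator may change sign. Theorem 1 determines exactly which exponents guarantee a corner point solution for all positive coefficients. When no factor is shared, Theorem 2 gives the exact dimension of the faces that must be searched. For (1) with a nonnegative numerator and all $s_i\ge1$, it shows that the degree condition of CP (2012) is necessary for the guarantee, and that edges suffice when it fails.

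Our work is related to the theory of generalized concavity; see Avriel et al. (1988) and Cambini and Martein (2009). Its composition rules already extend the theorem of CP (2012) to real exponents with $\min_i s_i\ge\sum_jt_j\ge1$, by comparing a concave geometric mean with a convex function, and we do not claim that extension as new. The convex and concave monomials are also known (Maranas and Floudas, 1995). They give a term-by-term sufficient test on the exponents, which is used by Feliu and Telek (2022). Section 3.3 shows that this test misses cases of Theorem 1, even after multiplication by a monomial. Debreu and Koopmans (1982) and Crouzeix and Lindberg (1986) characterize quasiconvex sums of functions of separate variables. Their work covers the question whether the dimension in Theorem 2 is zero when one side of the ratio is constant.

The closest precedents for our method are Quah and Strulovici (2012) and Choi and Smith (2017), who obtain the single crossing property and quasiconcavity of weighted sums from conditions on pairs of summands. Our reduction to three terms is a version of their idea for ratios. What we add is the solution of the resulting multivariate conditions in terms of the exponents, and the proof that they suffice even at degenerate critical points. Second order tests and inertia counts of the kind we use appear in Crouzeix and Ferland (1982) and Chabrillac and Crouzeix (1984).

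Recent studies treat given coefficients. Anari (2026) derives concavity of a root of a homogeneous posynomial from a zero-free region, and Zheng, Sakos and Varvitsiotis (2026) prove that recognizing convexity of a given signomial is strongly NP-hard. The property studied here concerns all positive coefficients at once, and it can be recognized in polynomial time for rational exponents.

## 1 Two Lemmas

This section turns a condition on the exponents into a curvature condition, and the curvature condition into quasiconcavity.

Let $y_1,\dots,y_N$ be positive variables and put $y_0=1$. To an exponent $(a_1,\dots,a_N)\in\mathbb R^N$, with degree $\deg a=a_1+\dots+a_N$, we attach the entry $a_0=-\deg a$. Exponents then lie in

$$\Lambda=\{a\in\mathbb R^{N+1}:a_0+\dots+a_N=0\},$$

and we write $y^a=\prod_j y_j^{a_j}$. For $\alpha\in\Lambda$, let $\pi(\alpha)$ be the number of its positive entries and $\operatorname{supp}\alpha$ the set of positions of its nonzero entries. **Position $0$ counts in both.** The symbol $[\,\cdot\,]$ equals $1$ if the enclosed statement holds and $0$ otherwise.

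For finite sets $A,B,C\subset\Lambda$, which may overlap, let

$$U=\sum_{a\in A}u_ay^a,\qquad V=\sum_{b\in B}v_by^b,\qquad W=\sum_{c\in C}w_cy^c,\tag{2}$$

with positive coefficients. The sets are nonempty unless stated otherwise. For $\alpha,\beta\in\Lambda$ and $0<\theta<1$, put

$$J_{\alpha\beta}(\theta)=\sum_{j\in\operatorname{supp}\alpha\,\cap\,\operatorname{supp}\beta}\frac{\alpha_j\beta_j}{\theta\alpha_j+(1-\theta)\beta_j}.\tag{3}$$

We call the pair $(A,B)$ **admissible** if it meets three conditions.

- **(E1)** $\pi(b-a)\le1$ for all $a\in A$ and $b\in B$.
- **(E2)** For $b\in B$ and $a,a'\in A\setminus\{b\}$, the vectors $\alpha=b-a$ and $\beta=b-a'$ have their positive entry in the same position, and $J_{\alpha\beta}(\theta)\le1$ for all $\theta\in(0,1)$.
- **(E3)** For $a\in A$ and $b,b'\in B$, the vectors $\alpha=b-a$ and $\beta=b'-a$ satisfy $J_{\alpha\beta}(\theta)\le-1$ for every $\theta\in(0,1)$ with $\pi(\theta\alpha+(1-\theta)\beta)=2$.

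Given (E1), wherever (E2) or (E3) evaluates $J$, the vector $\theta\alpha+(1-\theta)\beta$ has no zero entry in $\operatorname{supp}\alpha\cup\operatorname{supp}\beta$. Indeed, it is positive where $\alpha$ or $\beta$ is positive, and negative at the other positions of this union.

For probability vectors $p$ on $A$ and $q$ on $B$, and $z\in\mathbb R^{N+1}$, define

$$D_a(z)=\sum_ja_jz_j^2,\qquad Q_a(z)=(a\cdot z)^2-D_a(z),$$

$$\mu_{pq}=\sum_bq_bb-\sum_ap_aa,\qquad H_{pq}=\sum_ap_aQ_a-\sum_bq_bQ_b.\tag{4}$$

If $\mu_{pq}\cdot z=0$, the means of $a\cdot z$ under $p$ and of $b\cdot z$ under $q$ agree, so

$$H_{pq}(z)=D_{\mu_{pq}}(z)+\operatorname{Var}_p(a\cdot z)-\operatorname{Var}_q(b\cdot z).\tag{5}$$

This value does not change when a constant is added to every entry of $z$. The curvature condition is

$$H_{pq}(z)\le0\quad\text{for all }p,q,z\text{ with }\mu_{pq}\cdot z=0.\tag{C}$$

We use three standard formulas for $n_+$, the number of positive eigenvalues of a quadratic form. If $H$ is symmetric and nonsingular and $\rho=g^TH^{-1}g$, then

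$$\begin{aligned}n_+(H+gg^T)&=n_+(H)+[\rho<-1],\\ n_+(H-gg^T)&=n_+(H)-[\rho\ge1],\\ n_+(H|_{g^\perp})&=n_+(H)-[\rho\ge0]\qquad(g\ne0).\end{aligned}\tag{6}$$

To check them, complete the square in $z$ in the form $z^THz+2\zeta\,g\cdot z+c\zeta^2$. This gives $n_+(H)+[c>\rho]$ positive eigenvalues. Eliminating $\zeta$ instead gives $n_+(H+gg^T)$ for $c=-1$ and $1+n_+(H-gg^T)$ for $c=1$. For $c=0$ a hyperbolic plane splits off, giving $1+n_+(H|_{g^\perp})$.

**Lemma 1** *The pair $(A,B)$ is admissible if and only if (C) holds.*

Proof: The argument is given in Appendix A.

A small case shows how the conditions work. Take $V=y_1^s$ with $s>0$, and $U=u_1y_2+u_2y_2^3$. The two differences are $\alpha=(1-s,s,-1)$ and $\beta=(3-s,s,-3)$. Condition (E1) says $s\ge3$, and (E3) is vacuous. With $\omega=3-2\theta$,

$$J_{\alpha\beta}(\theta)=\frac{s(\omega-1)(3-\omega)}{\omega(s-\omega)}.$$

Thus (E2) says that $s\ge\omega^2/(\omega^2-3\omega+3)$ for $1<\omega<3$. The pair is admissible exactly when $s\ge4$.

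For a single function, a weak second order condition does not imply quasiconcavity, as $\tau^4$ shows. The next lemma overcomes this by varying the coefficients. The perturbation is the farthest point device familiar from Straszewicz's theorem on exposed points.

**Lemma 2** *Condition (C) holds if and only if $U/V$ is quasiconcave on $(0,\infty)^N$ for all positive coefficients.*

Proof: Let $y(\tau)$ be an affinely parametrized segment and put $z_j=y_j'/y_j$, so that $z_0=0$. Then $(y^a)'=(a\cdot z)y^a$ and $(y^a)''=Q_a(z)y^a$. With the weights $p_a=u_ay^a/U$ and $q_b=v_by^b/V$,

$$\frac{U'}U-\frac{V'}V=-\mu_{pq}\cdot z,\qquad\frac{U''}U-\frac{V''}V=H_{pq}(z).\tag{7}$$

In particular, where the first derivative of $\log(U/V)$ vanishes, its second derivative is $H_{pq}(z)$.

Suppose (C) fails at $p,q,z$. By the remark after (5) we may assume $z_0=0$. Take $u=p$, $v=q$ and $y_j(\tau)=1+z_j\tau$. By (7), for small $\varepsilon>0$ the value of $U/V$ at $0$ is strictly below its values at $\pm\varepsilon$. This persists when any zero coefficients are made slightly positive, so quasiconcavity fails.

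Conversely, assume (C). Suppose that on some segment $U/V$ takes a value strictly below both endpoint values. Let $M(\tau)$ be the vector with entries $M_a=y^a/V$ for $a\in A$ and $M_b=y^b/V$ for $b\in B$, an element of $A\cap B$ being listed twice. For small $\eta>0$, the function $\psi=U/V-\eta|M|^2$ attains its minimum at an interior point $\tau^*$. Put $M^*=M(\tau^*)$ and

$$h=U/V-2\eta M^*\cdot M=\psi+\eta|M-M^*|^2-\eta|M^*|^2.$$

At $\tau^*$ we have $h'=0$ and $h''\ge2\eta|M'|^2$. Let $\lambda=h(\tau^*)$ and

$$\tilde U=\sum_a(u_a-2\eta M_a^*)y^a,\qquad\tilde V=\sum_b(\lambda v_b+2\eta M_b^*)y^b.$$

On the segment $M$ is bounded and $U/V$ is bounded away from zero. Hence all these coefficients are positive for small $\eta$.

Since $\tilde U-\tilde V=V(h-\lambda)$, we have $\tilde U=\tilde V$ and $\tilde U'=\tilde V'$ at $\tau^*$. Let $p,q$ be the strictly positive weights of $\tilde U,\tilde V$ there. By (7), $\mu_{pq}\cdot z=0$, and (C) gives

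$$0\ge\tilde U\,H_{pq}(z)=Vh''\ge2\eta V|M'|^2\quad\text{at }\tau^*.$$

So $M'=0$ and $H_{pq}(z)=0$. The first equality means that all the numbers $a\cdot z$ and $b\cdot z$ equal $V'/V$. By (5), the second then reads

$$\sum_{a,b}p_aq_bD_{b-a}(z)=0.$$

By Lemma 1, a nonzero $\alpha=b-a$ has exactly one positive entry, say $\alpha_i$. As $\sum_j\alpha_j=0$ and $\alpha\cdot z=0$,

$$D_\alpha(z)=\sum_{j\ne i}\alpha_j(z_j-z_i)^2\le0.$$

Every $D_{b-a}(z)$ therefore vanishes, and $z$ is constant on every $\operatorname{supp}(b-a)$. Now $y_j(\tau)=y_j(\tau^*)(1+z_j(\tau-\tau^*))$, with $z$ taken at $\tau^*$, and the entries of $b-a$ sum to zero. So each $y^{b-a}$ is constant on the whole segment. Then $U/V$ is constant there, which is a contradiction. Q.E.D.

## 2 Main Results

An *instance* consists of a nonempty polytope $\Sigma$ of any dimension, affine functions $y_1,\dots,y_N$ that are positive on $\Sigma$, and positive coefficients in (2). Let $\Sigma_e$ be the union of the faces of $\Sigma$ of dimension at most $e$. Thus $\Sigma_0$ is the set of corner points.

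Let $d(A,B)$ be the least $e\ge0$ such that $\min_\Sigma U/V=\min_{\Sigma_e}U/V$ in every instance. It is at most $N$, because a vertex of a fibre of $y:\Sigma\to\mathbb R^N$ lies in $\Sigma_N$. For

$$\Gamma=\frac{U-V}{W},$$

define $d_\pm$ in the same way, and define $d_+$ by using only the instances with $U\ge V$ on $\Sigma$. In $\Gamma$ we also allow $B=\emptyset$, with the convention that $(A,\emptyset)$ is admissible and $d(A,\emptyset)=0$.

**Theorem 1** *Let $A,B,C\subset\Lambda$ be finite sets of real exponents, as above.*

1. *For nonempty $A$ and $B$, the following are equivalent:*
   - *(a) $(A,B)$ is admissible;*
   - *(b) $U/V$ is quasiconcave on $(0,\infty)^N$ for all positive coefficients;*
   - *(c) $d(A,B)=0$;*
   - *(d) in every instance, $V\le U$ holds on $\Sigma$ whenever it holds on $\Sigma_0$.*

2. *We have*
$$d_+=d(A,B\cup C),\qquad d_\pm=\max\{d(A,B\cup C),\,d(A\cup C,B)\}.\tag{8}$$
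*Hence $\Gamma$ has a corner point minimizer in every instance with a nonnegative numerator if and only if $(A,B\cup C)$ is admissible. It has one in every instance if and only if $(A,B\cup C)$ and $(A\cup C,B)$ are both admissible.*

3. *For rational exponents written in binary, admissibility can be decided in polynomial time.*

Proof: Lemmas 1 and 2 show that (a) and (b) are equivalent. A quasiconcave function of $y(x)$ is quasiconcave in $x$, and every point of $\Sigma$ is a convex combination of corner points. So (b) implies (c), and (c) clearly implies (d). To deduce (b) from (d), let $\Sigma$ be a segment in the orthant and scale $U$ so that the smaller endpoint value of $U/V$ is $1$.

For Statement 2, let $e\ge d(A,B\cup C)$ and $\lambda=\min_{\Sigma_e}\Gamma$. There are three cases.

- If $\lambda>0$, then $V+\lambda W\le U$ holds on $\Sigma_e$, and hence on $\Sigma$.
- If $\lambda=0$, then $B\neq\emptyset$, and $U/(V+\varepsilon W)\to U/V$ uniformly as $\varepsilon\downarrow0$. Hence $\min_\Sigma U/V=\min_{\Sigma_e}U/V=1$.
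- If $\lambda<0$, which cannot happen for a nonnegative numerator, assume also $e\ge d(A\cup C,B)$. Then $V\le U+|\lambda|W$ passes from $\Sigma_e$ to $\Sigma$.

In each case $\Gamma\ge\lambda$ on $\Sigma$. This proves "$\le$" in both parts of (8).

If $0\le e<d(A,B\cup C)$, choose an instance of that pair in which the minimum of the ratio is not attained on $\Sigma_e$, and scale so that the minimum is $1$. Split the denominator as $V+W$, halving the coefficients of exponents in $B\cap C$. Then $U\ge V$, and $\min_\Sigma\Gamma=1$ is not attained on $\Sigma_e$. If $0\le e<d(A\cup C,B)$, split the numerator of such a ratio as $U+W$ instead. Then $\min_\Sigma\Gamma=-1$ is not attained on $\Sigma_e$. This proves (8).

For Statement 3, check (E1) and the positions in (E2) directly. Each of the polynomially many triples then gives an inequality on an open interval of values of $\theta$ with rational endpoints. On that interval the denominators in (3) have constant signs. After clearing them, we must decide whether a univariate polynomial of degree at most $N+1$ and of polynomial bit size is nonnegative on the interval. Real root isolation does this in polynomial time (Basu, Pollack and Roy, 2006, Chapter 10). Q.E.D.

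When $U$ is a single product and the exponents are integers, the criterion becomes combinatorial.

**Proposition 1** *Let $A=\{a\}$, and suppose that $b-a$ has integer entries for all $b\in B$. Then $(A,B)$ is admissible if and only if every nonzero $b-a$ has exactly one positive entry and the supports of these vectors intersect pairwise.*

Proof: The first requirement is (E1); assume it. Condition (E2) then holds, since $J_{\alpha\alpha}=\sum_j\alpha_j=0$.

Consider (E3), with $\mu=\theta\alpha+(1-\theta)\beta$. If $\alpha$ and $\beta$ are nonzero with disjoint supports, then $\pi(\mu)=2$ and $J_{\alpha\beta}=0$, so (E3) fails. Now let the supports meet and let $\pi(\mu)=2$. At a common position, either $\alpha_j\beta_j<0<\mu_j$ or $\mu_j<0<\alpha_j\beta_j$. Also $|\mu_j|\le\max\{|\alpha_j|,|\beta_j|\}$. Each term of (3) is therefore at most $-\min\{|\alpha_j|,|\beta_j|\}\le-1$, and there is at least one term. Q.E.D.

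In CP (2012), all these supports contain the positions of the $g_j$. Proposition 1 shows that no common position is needed.

We turn to what happens when corner points do not suffice. Call $(A,B)$ *separated* if $N\ge1$ and each of $y_1,\dots,y_N$ occurs in exactly one of the terms of $U$ and $V$ taken together. Constant terms are allowed. Let $\operatorname{pos}(a)$ and $\operatorname{neg}(a)$ count the positive and the negative numbers among $a_1,\dots,a_N$, **leaving out position $0$**. Put

$$\kappa=\sum_{a\in A}\big(\operatorname{neg}(a)+[\deg a>1]\big)+\sum_{b\in B}\big(\operatorname{pos}(b)-[\deg b\ge1]\big).\tag{9}$$

Put $\chi=1$ if no term has degree $1$ and

$$\min_{a\in A}\frac{\deg a}{\deg a-1}\ \ge\ \max_{b\in B}\frac{\deg b}{\deg b-1},$$

and put $\chi=0$ otherwise.

**Theorem 2** *For every separated pair with real exponents, $d(A,B)=\kappa-\chi$. If this number is positive, there is an instance in which $\Sigma$ is a simplex of that dimension and the only minimizer of $U/V$ is in its relative interior.*

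Proof: Restrict to $z_0=0$, so that $H_{pq}$ is a form on $\mathbb R^N$. Let $g_{pq}$ be $-\mu_{pq}$ with position $0$ deleted. Define

$$\iota=\max_{p,q>0}\ n_+\big(H_{pq}|_{g_{pq}^\perp}\big),\qquad\phi=\log(U/V).$$

We show that $d(A,B)=\iota$ and then compute $\iota$.

*Lower bound.* Suppose $\iota\ge1$. Choose $p,q>0$ and a subspace $L\subset g_{pq}^\perp$ of dimension $\iota$ on which $H_{pq}$ is positive definite. Take $u=p$, $v=q$ and $y_j=1+z_j$ for $z\in L$. By (7), $\phi$ has a strict local minimum on $L$ at $0$. A small $\iota$-dimensional simplex in $L$ around $0$ is the required instance. Hence $d(A,B)\ge\iota$.

*Upper bound.* Suppose that $\min_\Sigma\phi<\min_{\Sigma_\iota}\phi$ in some instance. As $y_1$ occurs in exactly one term, $\partial\phi/\partial y_1$ has a constant sign $\sigma\in\{-1,1\}$ on the orthant. Define $Y(x)$ by

$$Y_1(x)=y_1(x)-\sigma\eta|x|^2,\qquad Y_j(x)=y_j(x)\quad(j>1).$$

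For small $\eta>0$, $Y$ is positive on $\Sigma$, and $\phi\circ Y$ has a minimizer $x^*\notin\Sigma_\iota$. This point is in the relative interior of a face whose direction space $T$ has dimension greater than $\iota$.

Let $p,q$ be the weights at $Y(x^*)$. For $h\in T$ put $z_j(h)=\nabla Y_j(x^*)\cdot h/Y_j(x^*)$. The first and second order conditions at $x^*$ give

$$g_{pq}\cdot z(h)=0,\qquad H_{pq}(z(h))-2\eta|h|^2\left|\frac{\partial\phi}{\partial y_1}(Y(x^*))\right|\ge0.$$

So the linear map $h\mapsto z(h)$ is injective, its image lies in $g_{pq}^\perp$, and $H_{pq}$ is positive definite on that image. This contradicts $\dim T>\iota$.

*Computation of $\iota$.* The matrix of $H_{pq}$ has one diagonal block for each nonconstant term. Consider such a term, of degree $s$, and let $c$ be the vector of its nonzero exponents in positions $1,\dots,N$. Let $w=p_a$ if it belongs to $U$ and $w=-q_b$ if it belongs to $V$. Its block in $H_{pq}$ is $wK$, where $K=cc^T-\operatorname{diag}(c)$, and its block in $g_{pq}$ is $wc$. By (6),

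$$n_+(K)=\operatorname{neg}(c)+[s>1],\qquad n_+(-K)=\operatorname{pos}(c)-[s\ge1].\tag{10}$$

Hence $n_+(H_{pq})=\kappa$. Moreover $K\mathbf 1=(s-1)c$ and $\det K=(1-s)\prod_j(-c_j)$, where $\mathbf 1$ is the vector of ones.

If some term has $s=1$, the vector of ones on its block lies in the kernel of $H_{pq}$ and outside $g_{pq}^\perp$. Restriction to $g_{pq}^\perp$ then preserves $n_+$, so $\iota=\kappa$. Otherwise $H_{pq}$ is nonsingular and

$$g_{pq}^TH_{pq}^{-1}g_{pq}=\sum_ap_a\frac{\deg a}{\deg a-1}-\sum_bq_b\frac{\deg b}{\deg b-1},$$

constant terms contributing zero. This is nonnegative for all $p,q>0$ exactly when $\chi=1$. The last formula in (6) gives $\iota=\kappa-\chi$. Q.E.D.

Together with (8), Theorem 2 determines $d_+$ and $d_\pm$ whenever no two terms of $\Gamma$ share a factor. For the objective (1) we can also allow the affine functions to vanish.

**Proposition 2** *Let $s_1,\dots,s_n,t_1,\dots,t_m$ be positive real numbers, let $1\le l\le n$ and $t=\sum_jt_j$, and put*

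$$e=\#\{i:s_i<1\}+[\,1\le s_i<t\text{ for some }i\,]-[\,t\le s_i<1\text{ for all }i\,].\tag{11}$$

*Let $f_i,g_j$ be affine and nonnegative on a nonempty polytope $\Sigma$.*

1. *The inequality $\sum_if_i^{s_i}\le\prod_jg_j^{t_j}$ holds on $\Sigma$ if and only if it holds on $\Sigma_e$. The same is true of the strict inequality.*
2. *If the numerator of (1) is nonnegative and the denominator is positive on $\Sigma$, then (1) attains its minimum on $\Sigma_e$.*

*For each choice of exponents, $e$ is the least nonnegative integer for which either statement holds for all $\Sigma,f_i,g_j$.*

Proof: Regard the $f_i$ and $g_j$ as separate variables, with $U=\prod_jg_j^{t_j}$ and $V=\sum_if_i^{s_i}$. Positive coefficients can be absorbed into these functions. Here $\kappa=[t>1]+\#\{i:s_i<1\}$. For $t>1$ we have $\chi=1$ exactly when no $s_i$ lies in $[1,t)$. For $t=1$ we have $\chi=0$. For $t<1$ we have $\chi=1$ exactly when every $s_i$ lies in $[t,1)$. Thus $d(A,B)=e$. Minimality follows from Theorem 2, after scaling $U$, and from (8).

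If all $g_j$ are positive, replace $f_i$ by $f_i+\varepsilon$ and let $\varepsilon\downarrow0$. This gives $\max_\Sigma V/U=\max_{\Sigma_e}V/U$, and so proves Statement 1 in that case. The strict inequality on $\Sigma_e$ forces each $g_j$ to be positive at the corner points, hence on $\Sigma$, so it is covered. For the weak inequality in general, replace $g_j$ by $g_j+\varepsilon$ and pass to the limit.

For Statement 2, let $\lambda\ge0$ be the minimum of (1) on $\Sigma_e$, and apply Statement 1 with $\lambda^{1/s_i}f_i$ in place of $f_i$ for $i\le l$. Q.E.D.

We have $e=0$ exactly when $\min_is_i\ge\max\{1,t\}$, or when $n=1$ and $s_1\ge t$. These two cases contain Theorem 1 and Proposition 1 of CP (2012), respectively. If all $s_i\ge1$, then $e\le1$ with no degree condition at all.

## 3 Applications

### 3.1 Optimization Under Moment Constraints

Let $h_1,\dots,h_\nu$ be real Borel functions on an interval, and let $\xi_1,\dots,\xi_N$ be positive Borel functions on it. Let $\Omega$ be the set of distributions under which all these functions are integrable and $Eh_i=0$ for every $i$. Assume $\Omega\ne\emptyset$, and let $\Omega_r$ consist of its members with at most $r$ support points. We evaluate $U$ and $V$ at $y_j=E\xi_j$.

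**Proposition 3** *With $d=d(A,B)$,*

$$\inf_\Omega U/V=\inf_{\Omega_{\nu+1+d}}U/V.$$

*In particular, $\nu+1$ points suffice for an admissible pair. For a separated pair with $d\ge1$, no smaller number than $\nu+1+d$ works for all $h_i,\xi_j$.*

Proof: Richter (1957) proved that, given a probability measure and finitely many integrable functions, some finitely supported probability measure gives them the same integrals. So we may start from a member of $\Omega$ with finite support. The members of $\Omega$ carried by that finite set form a polytope $\Sigma$, on which the $y_j$ are positive and affine. Some minimizer over $\Sigma$ lies in $\Sigma_d$. A point with $r$ positive probabilities is in the relative interior of a face of dimension at least $r-\nu-1$. Hence this minimizer has $r\le\nu+1+d$.

For the last claim, let $x^0,\dots,x^d$ be the vertices of the simplex in Theorem 2. Divide the interval into sets $I_0,\dots,I_{d+\nu}$, each a nonempty subinterval. Use the constraints to give each of the last $\nu$ sets probability $1/(\nu+1)$. Let $\xi_j$ equal a small $\varepsilon>0$ on these sets, and equal $(\nu+1)y_j(x^k)-\nu\varepsilon$ on $I_k$ for $k\le d$. Then $E\xi_j=y_j(x)$, where $x$ has barycentric coordinates $(\nu+1)\Pr(I_k)$. A distribution with at most $\nu+d$ support points corresponds to a boundary point of the simplex. On the boundary, $U/V$ is bounded away from its minimum. Q.E.D.

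### 3.2 An Application in Finance

Let a utility function satisfy $u'>0$, $u''<0$ and $u'''>0$. For wealth $x$ and a background risk $\tilde\epsilon$, put

$$y_1=Eu'(x+\tilde\epsilon),\qquad y_2=-Eu''(x+\tilde\epsilon),\qquad y_3=Eu'''(x+\tilde\epsilon).$$

We consider only risks for which these are finite. Risk aversion, prudence and downside risk aversion in the presence of $\tilde\epsilon$ are measured by $\hat R=y_2/y_1$, $\hat P=y_3/y_2$ and $\hat D=y_3/y_1$. Each is a linear fraction, and can be treated alone by the diffidence theorem of Gollier and Kimball (1996). Our results treat them jointly.

**Proposition 4** *Let $G$ be a finite positive combination of integer powers $\hat R^i$, $\hat P^j$ and $\hat D^k$. The supremum of $G$ over all risks with $E\tilde\epsilon=0$ equals its supremum over those taking at most two values.*

Proof: Take $U=1$ and $V=G$. Each nonzero exponent has one positive entry, and its support is a two-element subset of $\{1,2,3\}$. Any two such subsets meet. Apply Proposition 1, and then Proposition 3 with $\nu=1$. Q.E.D.

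For example, an upper bound on a positively weighted sum of the three measures holds under every fair background risk as soon as it holds under the binary ones.

### 3.3 Further Examples

In both examples the $y_j$ are arbitrary positive affine functions on a polytope, and the coefficients are arbitrary positive numbers.

1. *A cyclic sum.* With indices modulo $7$, the function
$$V=\sum_{i=1}^7v_i\,\frac{y_i^2}{y_{i+1}y_{i+3}}$$
always attains its maximum at a corner point. The supports are the lines of the Fano plane, so Proposition 1 applies.

   The term-by-term test cannot prove this. Suppose that a monomial $y^\gamma$ were concave and every term of $y^\gamma V$ convex. By (10), $\gamma_1,\dots,\gamma_7$ would be nonnegative, would sum to $1$, and would vanish outside each of the seven lines. But the lines have no common point.

2. *Real exponents with shared factors.* For $s,k,r>0$, consider
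$$V=v_1\frac{y_1^s}{y_3^ky_4^r}+v_2\frac{y_2^s}{y_3^ry_4^k}.$$
With $U=1$, condition (E1) says $s\ge k+r$. In (E3), the least value of $-J$ occurs at $\theta=1/2$ and equals $s-k-r+4kr/(k+r)$. So a corner point maximizer exists in every instance if and only if
$$s\ge\max\Big\{k+r,\ 1+\frac{(k-r)^2}{k+r}\Big\}.$$

## 4 Conclusion

For fractional objectives built from real powers of positive affine functions, conditions (E1)–(E3) decide whether the exponents alone guarantee a corner point solution. When the terms share no factors, Theorem 2 gives the exact face dimension needed in the worst case. Both results concern all positive coefficients at once, so a particular instance may have a corner point solution even when the criterion fails. We have not determined $d(A,B)$ for inadmissible pairs whose terms share factors.

## Appendix A Proof of Lemma 1

We first count eigenvalues for three terms. Let $\alpha,\beta\in\Lambda$ be not both zero, let $0<\theta<1$, and put

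$$\mu=\theta\alpha+(1-\theta)\beta,\qquad\delta=\sqrt{\theta(1-\theta)}\,(\alpha-\beta).$$

Let $R_\pm$ be the restriction of $D_\mu(z)\pm(\delta\cdot z)^2$ to $\mu^\perp$. We claim that, if $\mu_j\ne0$ for all $j\in S=\operatorname{supp}\alpha\cup\operatorname{supp}\beta$, then

$$\begin{aligned}n_+(R_+)&=\pi(\mu)-1+[J_{\alpha\beta}(\theta)>1],\\ n_+(R_-)&=\pi(\mu)-1-[J_{\alpha\beta}(\theta)\le-1].\end{aligned}\tag{12}$$

Positions outside $S$ play no role, so we work in $\mathbb R^S$, where $D_\mu$ is nondegenerate. The vector $\mathbf 1$ is isotropic for $D_\mu$, and its $D_\mu$-orthogonal complement is $\mu^\perp$. Hence $D_\mu$ induces a nondegenerate form on $\mu^\perp/\mathbb R\mathbf 1$ with $\pi(\mu)-1$ positive eigenvalues.

As $\sum_j\delta_j=0$, the functional $\delta\cdot z$ descends to this quotient. It is represented there, with respect to $D_\mu$, by the vector $(\delta_j/\mu_j)_{j\in S}$, which lies in $\mu^\perp$. Since $\delta_j^2=(\alpha_j-\mu_j)(\mu_j-\beta_j)$, the number $\rho$ in (6) is

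$$\rho=\sum_{j\in S}\frac{\delta_j^2}{\mu_j}=\sum_{j\in S}\Big(\alpha_j+\beta_j-\mu_j-\frac{\alpha_j\beta_j}{\mu_j}\Big)=-J_{\alpha\beta}(\theta).$$

The first two formulas of (6) now give (12). Taking $\alpha=\beta$, and noting that the zero vector is a trivial case, we obtain for every $\mu\in\Lambda$

$$D_\mu\le0\text{ on }\mu^\perp\iff\pi(\mu)\le1.\tag{13}$$

Next we reduce (C) to three types of weights. In each, (5) identifies the restriction of $H_{pq}$ to $\mu_{pq}^\perp$.

- **Type I.** $p$ and $q$ are point masses at $a$ and $b$. The form is $D_{b-a}$ on $(b-a)^\perp$.
- **Type II.** $q$ is a point mass at $b$, and $p$ gives weights $\theta,1-\theta$ to $a,a'\ne b$. The form is $R_+$ for $\alpha=b-a$, $\beta=b-a'$.
- **Type III.** $p$ is a point mass at $a$, and $q$ gives weights $\theta,1-\theta$ to $b,b'$. The form is $R_-$ for $\alpha=b-a$, $\beta=b'-a$.

Fix $z$. The pairs $(p,q)$ with $\mu_{pq}\cdot z=0$ form a polytope, possibly empty, defined by nonnegativity and three linear equations. The function $H_{pq}(z)$ in (4) is linear on it, so it suffices to test its vertices. A vertex has at most three nonzero coordinates. It is therefore of one of the three types, unless $q$ is a point mass at $b$ and $p$ is carried by $b$ and some $a'\ne b$. In that case $a'\cdot z=b\cdot z$, so $(p,q)$ is a proper mixture of two feasible pairs of Type I and is not a vertex. Thus (C) holds if and only if the forms of all three types are nonpositive.

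Suppose $(A,B)$ is admissible. The forms of Type I are nonpositive by (E1) and (13). For Type II, (E2) gives $\pi(\mu)=1$ and $J\le1$, with $\mu$ nonzero throughout $S$, so $n_+(R_+)=0$ by (12). For Type III, (E1) gives $\pi(\mu)\le2$. If $\pi(\mu)\le1$, then $R_-\le D_\mu\le0$ on $\mu^\perp$ by (13). If $\pi(\mu)=2$, then (12) applies, and (E3) gives $n_+(R_-)=0$. Hence (C) holds.

Conversely, suppose (C) holds. Type I and (13) give (E1). Type III and (12) then give (E3).

For (E2), suppose that $\alpha=b-a$ and $\beta=b-a'$ have their positive entries in different positions $i$ and $i'$. The sets $\{\theta:\mu_i>0\}$ and $\{\theta:\mu_{i'}>0\}$ are relatively open in $[0,1]$. The first contains $1$ but not $0$, and the second contains $0$ but not $1$.

- If they meet, then $\pi(\mu)=2$ at some $\theta\in(0,1)$, and (12) gives $n_+(R_+)\ge1$.
- If they do not meet, then by connectedness some $\theta\in(0,1)$ belongs to neither. There $\mu$ has no positive entry and sums to zero, so $\mu=0$. Then $R_+(z)=(\delta\cdot z)^2$ on the whole space, with $\delta\ne0$.

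Both cases contradict (C). The positions therefore agree, so (12) applies for every $\theta\in(0,1)$ and yields $J_{\alpha\beta}(\theta)\le1$. This is (E2). Q.E.D.
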